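# How Much Must a Cooperation Facilitator Hear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-user multiple access channel, a cooperation facilitator that knows both messages can turn small average error into small maximal error while replying at negligible rate. We ask how much of the messages it needs. Consider finite-alphabet channels with $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$ on which time division does not achieve the average-error sum-capacity. For almost every such channel, a facilitator with negligible output rate attains this sum-capacity under maximal error if and only if its input links can carry both messages in full at some optimal rate pair. Any number of rounds is allowed. Below this threshold, we determine the loss in capacity up to a logarithmic factor and a channel-dependent constant. The results extend to weighted sum rates. Other channels can need less. For Dueck's contraction channel the exact threshold is one bit per channel use on each input link, and on an open set of binary-output channels part of the messages suffices.

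## I. Introduction

A deterministic code for a multiple access channel (MAC) that serves most message pairs may have no subcode of comparable rate that serves all of them. Dueck [1] shows that the maximal-error capacity region can therefore be smaller than the average-error region.

Noorzad, Effros, and Langberg [2] close this gap with a cooperation facilitator (CF), a node that listens and replies to the encoders before they use the channel. Their CF learns both messages and steers the encoders away from unreliable codeword pairs. Its replies have negligible rate, but its input links carry as much traffic as the MAC itself. This paper asks whether that traffic is necessary.

The argument of [2, Proposition 6] shows that the total input rate must be at least the difference between the average- and maximal-error sum-capacities without cooperation. This leaves a wide range open. For Dueck's channel, whose average-error sum-capacity is $2.5$ bits, the bounds in [2] require a total input rate of only about $0.33$ bits. Later work concentrates on the output links. A bounded number of output bits can increase maximal-error capacity [3], [4]. Negligible output rate cannot increase average-error sum-capacity [4], although it can improve second-order terms [5]. Without cooperation, maximal-error converses are known for particular deterministic channels. These include the semi-noisy channels of Ahlswede and Cai [6] and the binary adder channel, for which Zhang [7] and Yu [8] recently separated the two sum-capacities. To our knowledge, no earlier work determines the input rates that the CF needs on a channel that needs its help.

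Our main result, Theorem 1, concerns a CF with negligible output rate and a MAC that satisfies an explicit regularity condition. If a maximal-error code comes within $\delta$ of the average-error sum-capacity, then the CF must hear each message except for a part of rate $O(\delta\log(1/\delta))$. Setting $\delta=0$ gives the exact region of input rates that attain the sum-capacity. Theorem 5 shows that almost every MAC is regular, provided that $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$ and time division is not optimal. Propositions 6 and 7 show that neither "almost every" nor a restriction on the output alphabet can be omitted.

As in [1], the converse finds codeword pairs with an unfavorable joint type. The difficulty is that the CF may know nearly everything, so we must find these pairs inside the small sets of messages that it cannot distinguish. We combine four existing ideas: Dueck's wringing method [9], the near-independence of the outputs of a good code [10], [11], conditioning on random coordinates [12], and martingales of linearly tilted measures [13], [14]. The new step, Lemma 4, uses noisy observations of one user's codeword to tilt the other user's codeword. Either the tilt harms the joint type, or the tilted codeword carries little information.

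Section II gives the model, Section III states the results, and Section IV contains the proofs.

## II. Model

Let $W(y|x_1,x_2)$ be a memoryless MAC with finite alphabets and $|\mathcal X_1|,|\mathcal X_2|\ge2$. We call the distributions $W_{x_1x_2}=W(\cdot|x_1,x_2)$ its *rows*. Logarithms are to base 2, and $h$ is the binary entropy function.

We use the codes of [2]. Encoder $i$ holds a message $m_i$ and communicates with the CF for a finite number of rounds. In each round, each encoder sends a function of its message and the replies it has received. The CF then sends each encoder a function of everything it has received. Over all rounds, the alphabets used from encoder $i$ to the CF have total log-size at most $nC_{\rm in}^i$, and those used in the reverse direction have total log-size at most $nC_{\rm out}^i$. Finally, each encoder maps its message and replies to a codeword of length $n$. The decoder sees only $Y^n$, and all maps are deterministic.

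Let $\mathscr C_{\max}(\mathbf C_{\rm in},\mathbf C_{\rm out})$ be the closure of the set of rate pairs achievable with vanishing maximal error. Following [2], the region for negligible output rate is
$$\mathscr C_{\max}(\mathbf C_{\rm in},0^+)=\bigcap_{\mathbf C_{\rm out}\in\mathbb R^2_{>0}}\mathscr C_{\max}(\mathbf C_{\rm in},\mathbf C_{\rm out}).$$
Let $\mathscr C_{\rm avg}$ be the average-error capacity region without cooperation.

Fix $\alpha\in(0,1)$, and set $w_0=\min\{\alpha,1-\alpha\}$, $w_1=\alpha-w_0$, and $w_2=1-\alpha-w_0$. For a joint input distribution $Q$, define
$$F(Q)=w_0I(X_1,X_2;Y)+w_1I(X_1;Y|X_2)+w_2I(X_2;Y|X_1).$$
By the MAC coding theorem [15, Ch. 4],
$$C^\alpha:=\max_{\mathbf R\in\mathscr C_{\rm avg}}\big(\alpha R_1+(1-\alpha)R_2\big)=\max_{P=P_1\times P_2}F(P).$$
Let $\mathcal P_\alpha$ be the compact set of maximizing product distributions. The sum-capacity is $C_{\rm sum}=2C^{1/2}$. We say that *time division is $\alpha$-optimal* if $C^\alpha=\max\{\alpha C_1,(1-\alpha)C_2\}$, where $C_i$ is the largest $R_i$ in $\mathscr C_{\rm avg}$. Otherwise, neither marginal of any $P\in\mathcal P_\alpha$ is a point mass.

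For a product distribution $P$, let $P_Y$ be the output distribution, let $P_{Y|x_2}=\sum_aP_1(a)W_{ax_2}$, and define $P_{Y|x_1}$ similarly. Put
$$j_P(x_1,x_2)=w_0D(W_{x_1x_2}\|P_Y)+w_1D(W_{x_1x_2}\|P_{Y|x_2})+w_2D(W_{x_1x_2}\|P_{Y|x_1}).$$
The variational formula for mutual information gives, for every $Q$,
$$F(Q)\le\mathbb E_Q\,j_P(X_1,X_2),\qquad\text{with equality if }Q=P.\tag{1}$$

We call $W$ *$\alpha$-regular* if the following conditions hold.

1. Its entries are positive and its rows are linearly independent.
2. For every $P\in\mathcal P_\alpha$ and all $a\ne a'$ in $\mathcal X_1$, the function $j_P(a,\cdot)-j_P(a',\cdot)$ is not constant on the support of $P_2$. The same holds with the users exchanged.

The second condition says that the relative value of two input symbols depends on what the other user sends.

## III. Results

Subsection III-A gives the input rates needed for regular channels. Subsection III-B shows which channels are regular. Subsection III-C treats channels on which the CF needs less.

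### A. The Input Rates of the Facilitator

Define the loss
$$L(\mathbf C_{\rm in})=C^\alpha-\max\big\{\alpha R_1+(1-\alpha)R_2:\mathbf R\in\mathscr C_{\max}(\mathbf C_{\rm in},0^+)\big\}.$$
One strategy is to lower the rates until both messages fit through the input links. Its loss is the single-letter quantity
$$L_0(\mathbf C_{\rm in})=C^\alpha-\max\big\{\alpha R_1+(1-\alpha)R_2:\mathbf R\in\mathscr C_{\rm avg},\ R_1\le C_{\rm in}^1,\ R_2\le C_{\rm in}^2\big\}.$$
Let $\omega(x)=x\log(2+1/x)$, with $\omega(0)=0$. This function is continuous, increasing, and concave, and $\omega(x)\ge x$.

**Theorem 1 (Input rates for regular channels).** *For every MAC, $\mathscr C_{\max}(\mathbf C_{\rm in},0^+)\subseteq\mathscr C_{\rm avg}$. If $W$ is $\alpha$-regular, there is a constant $c=c(W,\alpha)$ such that for all $\mathbf C_{\rm in}\in\mathbb R^2_{\ge0}$ and $\mathbf R\in\mathscr C_{\max}(\mathbf C_{\rm in},0^+)$,*
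$$R_i\le C_{\rm in}^i+c\,\omega\big(C^\alpha-\alpha R_1-(1-\alpha)R_2\big),\qquad i\in\{1,2\},\tag{2}$$
*and*
$$L(\mathbf C_{\rm in})\le L_0(\mathbf C_{\rm in})\le c\,\omega\big(L(\mathbf C_{\rm in})\big).\tag{3}$$

Thus $L=0$ if and only if $L_0=0$. For small $L_0$, the loss lies between a constant multiple of $L_0/\log(1/L_0)$ and $L_0$. When $L_0>0$, compactness shows that $C^\alpha$ also remains out of reach for all sufficiently small positive output capacities.

**Corollary 2 (Sum-capacity threshold).** *Let $W$ be $\frac12$-regular. A CF with negligible output rate attains $C_{\rm sum}$ under maximal error if and only if*
$$C_{\rm in}^1\ge I(X_1;Y|U),\qquad C_{\rm in}^2\ge I(X_2;Y|U),\qquad C_{\rm in}^1+C_{\rm in}^2\ge C_{\rm sum}$$
*for some $p(u)p(x_1|u)p(x_2|u)$ with $I(X_1,X_2;Y|U)=C_{\rm sum}$.*

Indeed, the optimal rate pairs for such a distribution form the segment on which $R_1+R_2=C_{\rm sum}$ and $R_i\ge I(X_i;Y|U)$. The three inequalities say that this segment has a point below $\mathbf C_{\rm in}$.

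Our achievability results use the scheme of [2], which builds on Willems [16], in the following form.

**Lemma 3.** *Consider codes without cooperation whose rates tend to $\mathbf R$. Suppose message $i$ is a pair $(k_i,\ell_i)$, where the rate of $k_i$ tends to a limit in $(0,C_{\rm in}^i]$. Let $\lambda(k_1,k_2)$ be the largest error probability over $(\ell_1,\ell_2)$. If the average of $\lambda$ tends to zero, then $\mathbf R\in\mathscr C_{\max}(\mathbf C_{\rm in},0^+)$.*

For the converse, we condition on what encoder 1 tells the CF and on the replies. The remaining message pairs form a rectangle, and a maximal-error code must work under every coupling of its two sides. Near capacity, this means that no coupling can reduce $\sum_tj_P(X_{1t},X_{2t})$ by much more than its mutual information. The receiver can also simulate a noisy copy of $X_2^n$, whose coordinates must be nearly independent. The next lemma shows that these two facts leave little information in $X_1^n$.

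**Lemma 4 (Coupling lemma).** *Fix $\Lambda,\eta>0$ and finite channels $T:\mathcal B\to\mathcal Z$ and $T':\mathcal A\to\mathcal O$, each with positive entries and linearly independent rows. There is a constant $c$ such that the following holds for all $n\ge2$.*

*Let $A^n$ and $B^n$ be independent random sequences, each with an arbitrary distribution. Let $O^n$ and $Z^n$ be their outputs through the memoryless channels $T'$ and $T$, respectively. Given functions $j_t:\mathcal A\times\mathcal B\to[-\Lambda,\Lambda]$, let $N$ be the number of $t$ for which*
$$\operatorname{Var}\big(j_t(a,B_t)-j_t(a',B_t)\big)<\eta\quad\text{for some }a\ne a'.$$
*Let $D=\sum_tH(Z_t)-H(Z^n)$ and*
$$G=\max\Big\{\sum_t\mathbb E\,j_t(A_t,B_t)-\sum_t\mathbb E\,j_t(\hat A_t,B_t)-I(\hat A^n;B^n)\Big\},$$
*where the maximum is over couplings $(\hat A^n,B^n)$ of the distributions of $A^n$ and $B^n$. Then*
$$I(A^n;O^n)\le c\,n\,\omega\Big(\frac{N+D+G}{n}\Big).$$

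### B. Regular Channels

**Theorem 5 (Regularity is typical).**

*(a) Fix $\alpha\in(0,1)$ and alphabets with $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$. For Lebesgue-almost every $W$, either time division is $\alpha$-optimal or $W$ is $\alpha$-regular.*

*(b) Every binary-input MAC with positive entries and linearly independent rows is $\frac12$-regular if*
$$\max\{C_1,C_2\}<C_{\rm sum}<\max_{p(x_1,x_2)}I(X_1,X_2;Y).$$

If time division is optimal, a point-to-point code attains $C^\alpha$ under maximal error. Hence for almost every channel in part (a), the CF needs either nothing or both messages in full. The second case has positive measure, since time division is not optimal near a channel whose output reveals both inputs.

### C. When Part of the Messages Suffices

In Dueck's contraction MAC [1], we may write $X_1=(S,S')$, where $S$, $S'$, and $X_2$ are bits. The output reveals $S$ and $X_2$, and it reveals $S'$ exactly when $S\ne X_2$. The only rate pair that attains $C_{\rm sum}=5/2$ is $(3/2,1)$.

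**Proposition 6.** *For Dueck's contraction MAC, a CF with negligible output rate attains sum rate $5/2$ under maximal error if and only if $C_{\rm in}^1\ge1$ and $C_{\rm in}^2\ge1$.*

With a small output alphabet, such savings can survive all small perturbations of the channel.

**Proposition 7.** *There is a nonempty open set of MACs with binary inputs and binary output for which time division is not $\frac12$-optimal, yet a CF with negligible output rate attains $C_{\rm sum}$ under maximal error for some $\mathbf C_{\rm in}$ with $C_{\rm in}^1+C_{\rm in}^2<C_{\rm sum}$.*

## IV. Proofs

### A. Lemma 3 (Achievability)

We use [2, Lemma 2], which states the following. Suppose an $N_1\times N_2$ zero-one matrix has a fraction $p$ of ones, $r\le\min\{N_1,N_2\}$, and $N_1N_2r^{-2}(e^2p)^r<1$. Then its rows and columns can be permuted so that each of the $\lfloor N_1/r\rfloor\lfloor N_2/r\rfloor$ consecutive $r\times r$ blocks contains a zero.

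Let $N_i$ be the number of values of $k_i$, and let $\epsilon$ be the average of $\lambda$. Place a one at $(k_1,k_2)$ if $\lambda(k_1,k_2)>e^3\epsilon$, so that $p\le e^{-3}$. Fix a small $\theta>0$. For large $n$, the cited lemma applies with $r=\lfloor2^{n\theta}\rfloor$.

The new message of encoder $i$ consists of a block index and $\ell_i$. The encoder sends the block index to the CF. The CF finds a zero in the indicated block and returns its row or column using at most $n\theta$ bits. The encoders then use the original code. The maximal error is at most $e^3\epsilon$, and each rate falls by $\theta+o(1)$. Since $\theta$ is arbitrarily small, the lemma follows. ∎

### B. Lemma 4 (Coupling lemma)

Throughout, $c$ denotes constants that depend only on $T,T',\Lambda,\eta$, and $|\cdot|$ is the Euclidean norm.

*Step 1: Constructing a coupling.* Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$, independent of $(B^n,Z^n)$. Put $m=\lfloor n/2\rfloor$ and
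$$\mathcal F_k=(\pi_1,Z_{\pi_1},\dots,\pi_k,Z_{\pi_k}),\qquad 0\le k\le m.$$
Let $\nu_k$ be the distribution of $B^n$ given $\mathcal F_k$. We define distributions $\mu_k$ on $\mathcal A^n$, each a function of $\mathcal F_k$, starting from the distribution $\mu_0$ of $A^n$.

Fix $\mathcal F_k$ and $t\notin\{\pi_1,\dots,\pi_k\}$. Let $\zeta$ be the distribution of $Z_t$ given $\mathcal F_k$. Its entries are at least the smallest entry of $T$. For each coordinate $s$, define
$$\Delta_s(z)=P_{B_s|\mathcal F_k,Z_t=z}-P_{B_s|\mathcal F_k},\qquad e_s(a,z)=\langle j_s(a,\cdot),\Delta_s(z)\rangle,$$
and let
$$\varphi(a^n,z)=\sum_se_s(a_s,z)-\sum_{\tilde a^n}\mu_k(\tilde a^n)\sum_se_s(\tilde a_s,z).\tag{4}$$
Under $\mu_k\times\zeta$, the function $\varphi$ has mean zero in each argument when the other is fixed. Let $\bar\varphi$ be $\varphi$ truncated to $[-1,1]$. Obtain $\psi$ from $\bar\varphi$ by subtracting its two partial means and adding its overall mean. Then $\psi$ also has mean zero in each argument. With $\gamma_{k,t}=\mathbb E_{\mu_k\times\zeta}\,\bar\varphi^2$, we have
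$$|\psi|\le4,\qquad\mathbb E_{\mu_k\times\zeta}\,\psi^2\le\gamma_{k,t},\qquad\mathbb E_{\mu_k\times\zeta}\,\psi\varphi=\mathbb E_{\mu_k\times\zeta}\,\bar\varphi\varphi\ge\gamma_{k,t}.\tag{5}$$
Taking $t=\pi_{k+1}$, set
$$\mu_{k+1}(a^n)=\mu_k(a^n)\big(1-\tfrac14\psi(a^n,Z_t)\big).$$
This is a probability distribution, and $(\mu_k)$ is a martingale for each fixed $\pi$.

Draw $\hat A^n$ from $\mu_m$, conditionally independently of everything else given $\mathcal F_m$. Its distribution given $(\pi,\mathcal F_k)$ is $\mu_k$. In particular, it has distribution $\mu_0$ and is independent of $\pi$.

Let $\Gamma=\sum_{k<m}\mathbb E\,\gamma_{k,\pi_{k+1}}$. Bounding divergence by $\log e$ times the $\chi^2$-divergence gives
$$I(\hat A^n;B^n)\le I(\hat A^n;\mathcal F_m)=\sum_{k<m}\mathbb E\,D(\mu_{k+1}\|\mu_k)\le\Gamma/8.$$
The form $J(\mu,\nu)=\sum_{a^n,b^n}\mu(a^n)\nu(b^n)\sum_sj_s(a_s,b_s)$ is bilinear, and both $(\mu_k)$ and $(\nu_k)$ are martingales. Hence by (5),
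$$\mathbb E\,J(\mu_m,\nu_m)-J(\mu_0,\nu_0)=\sum_{k<m}\mathbb E\,J(\mu_{k+1}-\mu_k,\nu_{k+1}-\nu_k)\le-\Gamma/4.$$
Our coupling therefore shows that $G\ge\Gamma/8$. Thus
$$\Gamma\le8G,\qquad I(\hat A^n;\mathcal F_m)\le G.\tag{6}$$

*Step 2: Bounding the terms with $s\ne t$.* Define $\varepsilon_{k,t}=\sum_{s\ne t}\sum_z\zeta(z)|\Delta_s(z)|^2$. We claim that
$$\sum_{k<m}\mathbb E\,\varepsilon_{k,\pi_{k+1}}\le cD.\tag{7}$$

Fix $\pi$ and $s$. Let $\mathcal S_k=\{\pi_1,\dots,\pi_k\}\setminus\{s\}$, and let $r_k$ be the distribution of $B_s$ given $Z_{\mathcal S_k}$. Passing $r_k$ through $T$ gives the distribution of $Z_s$ given $Z_{\mathcal S_k}$. The rows of $T$ are linearly independent, so Pinsker's inequality yields
$$\mathbb E|r_k-r_0|^2\le c\,I(Z_s;Z_{\mathcal S_k}).\tag{8}$$
Before $Z_s$ is revealed, $P_{B_s|\mathcal F_k}$ equals $r_k$. Afterwards, it is the Bayes update of $r_k$ by $Z_s$. This update is Lipschitz in $r_k$ because $T$ has positive entries. So whenever $\pi_{k+1}\ne s$, the distribution $P_{B_s|\mathcal F_k}$ moves by at most $c|r_{k+1}-r_k|$. Since $(r_k)$ is a martingale, coordinate $s$ contributes at most
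$$c\sum_{k<m}\mathbb E|r_{k+1}-r_k|^2=c\,\mathbb E|r_m-r_0|^2$$
to (7).

Let $i_k$ be the average over $\pi$ of $I(Z_{\pi_{k+1}};Z_{\pi_1},\dots,Z_{\pi_k})$. By symmetry, $i_k$ is nondecreasing, and by the chain rule, $\sum_{k<n}i_k=D$. Hence $i_m\le2D/n$. The average of $I(Z_s;Z_{\mathcal S_m})$ over $s$ and $\pi$ is a convex combination of $i_{m-1}$ and $i_m$. Summing (8) over $s$ proves (7).

Next, let $\beta_{k,t}$ be the indicator of the event that
$$\operatorname{Var}\big(j_t(a,B_t)-j_t(a',B_t)\,\big|\,\mathcal F_k\big)<\eta/2\quad\text{for some }a\ne a'.$$
These variances are Lipschitz in the distribution of $B_t$. Markov's inequality and (8), with $s=\pi_{k+1}$, give
$$\sum_{k<m}\mathbb E\,\beta_{k,\pi_{k+1}}\le N+cD.\tag{9}$$

*Step 3: Predicting one coordinate from the others.* From now on, generate $O^n$ by passing $\hat A^n$ through $T'$ with fresh noise. Give the coordinates independent uniform arrival times $\xi_s\in[0,1]$. Let $\mathcal G_t$ consist of all the arrival times and the outputs $O_s$ with $\xi_s<\xi_t$.

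Fix $\mathcal F_k$ and $t\notin\{\pi_1,\dots,\pi_k\}$ with $\beta_{k,t}=0$. For $a\ne a'$, put $f=j_t(a,\cdot)-j_t(a',\cdot)$, $q=P_{B_t|\mathcal F_k}$, and $v(b)=q(b)(f(b)-\langle q,f\rangle)$. By Bayes' rule,
$$e_t(a,z)-e_t(a',z)=\frac1{\zeta(z)}\sum_bT(z|b)v(b).$$
Since $\langle v,f\rangle=\operatorname{Var}_qf\ge\eta/2$, the norm of $v$ is bounded below. Linear independence of the rows of $T$ then gives a constant $\kappa\in(0,1]$ such that
$$\max_z|e_t(a,z)-e_t(a',z)|\ge4\kappa\qquad\text{for all }a\ne a'.\tag{10}$$

The rows of $T'$ are also linearly independent. So there are functions $\hat e_s(\cdot,z)$ on $\mathcal O$, bounded by $c|\Delta_s(z)|$, with $\sum_oT'(o|a)\hat e_s(o,z)=e_s(a,z)$. Given $\hat A^n$ and $\xi_t=u$, the sum
$$\frac1u\sum_{s:\,\xi_s<u}\hat e_s(O_s,z)$$
is an unbiased estimate of $\sum_{s\ne t}e_s(\hat A_s,z)$. Distinct coordinates contribute independently, so its variance is at most $c\,\varepsilon_{k,t}/u$.

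In the first sum of (4), replace the terms with $s\ne t$ by this estimate, and replace $a_t$ by a candidate $a$. Call the result $\hat\varphi(a,z)$. By (10), at most one candidate satisfies $\max_z|\hat\varphi(a,z)|<2\kappa$. Guess that candidate if it exists. The guess equals $\hat A_t$ unless, for some $z$, either $|\varphi(\hat A^n,z)|\ge\kappa$ or the estimate errs by at least $\kappa$. By the Markov and Chebyshev inequalities, the probability of a wrong guess is at most
$$\min\{1,\ c\gamma_{k,t}+c\,\varepsilon_{k,t}/u\}.$$
Its integral over $u\in[0,1]$ is at most $c\gamma_{k,t}+c\,\omega(\varepsilon_{k,t})$.

The conditional information between $\hat A_t$ and $O_t$ is at most the expected divergence between the rows of $T'$ indexed by $\hat A_t$ and by the guess. This divergence is bounded, and it is zero when the guess is right. Including the case $\beta_{k,t}=1$, we obtain, for each value $\mathsf f$ of $\mathcal F_k$,
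$$I(\hat A_t;O_t|\mathcal G_t,\mathcal F_k=\mathsf f)\le c\big(\beta_{k,t}+\gamma_{k,t}+\omega(\varepsilon_{k,t})\big).\tag{11}$$

*Step 4: Summing.* Fix $k<m$ and condition on $\pi_1,\dots,\pi_k$, which are independent of $(\hat A^n,O^n,\xi^n)$. For every $t$,
$$I(\hat A_t;O_t|\mathcal G_t)=I(\hat A_t;O_t|\mathcal G_t,\mathcal F_k)+I(\mathcal F_k;O_t|\mathcal G_t).$$
By the chain rule in order of arrival, the left sides sum over all $t$ to $I(\hat A^n;O^n)$. The last terms sum to $I(\mathcal F_k;O^n)$, whose average is at most $G$ by (6). Now sum only over $t\notin\{\pi_1,\dots,\pi_k\}$, average over $\pi$, and apply (11). This gives
$$\frac{n-k}{n}I(\hat A^n;O^n)\le c(n-k)\,\mathbb E\big[\beta_{k,\pi_{k+1}}+\gamma_{k,\pi_{k+1}}+\omega(\varepsilon_{k,\pi_{k+1}})\big]+G.$$
Divide by $n-k\ge n/2$ and average over the $m\ge n/3$ values of $k$. Since $\hat A^n$ has the distribution of $A^n$, the lemma follows from (6), (7), (9), and the concavity of $\omega$. ∎

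### C. Theorem 1 (Input rates for regular channels)

Let $\mathbf R\in\mathscr C_{\max}(\mathbf C_{\rm in},0^+)$ and $\delta=C^\alpha-\alpha R_1-(1-\alpha)R_2$. Choose a sequence of codes with $n\to\infty$ whose maximal errors and CF output rates tend to zero. After deleting messages, we may assume that their rates tend to $\mathbf R$. The number of rounds may depend on $n$. Steps 1 and 2 apply to every MAC.

*Step 1: Conditioning.* Let $M_1,M_2$ be independent uniform messages. Let $K_i$ be everything encoder $i$ sends to the CF, and let $V$ be everything the CF sends. Then $H(V)=o(n)$ and $I(M_1;M_2|V)\le H(V)$. Both $K_i$ and $X_i^n$ are functions of $(M_i,V)$.

We apply wringing [9]. Put $\theta_n=\sqrt{(H(V)+1)/n}$ and start with $U=V$. While some $t$ has $I(X_{1t};X_{2t}|U)>\theta_n$, append $X_{2t}$ to $U$. Each step lowers $I(M_1;M_2|U)$ by $I(M_1;X_{2t}|U)>\theta_n$, so there are at most $n\theta_n$ steps. At the end,
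$$H(U)=o(n),\qquad I(M_1;M_2|U)=o(n),\qquad\max_tI(X_{1t};X_{2t}|U)=o(1).\tag{12}$$

Let $E=(U,K_1)$. The message pairs with a given value of $E$ form a product set. Indeed, by induction on the rounds, $(V,K_1)=(v,k)$ holds exactly when two conditions are met:

- Encoder 1 sends $k$ when fed its replies in $v$.
- The CF replies $v$ when fed $k$ and the responses of encoder 2 to its replies in $v$.

The first condition involves only $m_1$. The second, like the values of the appended symbols, involves only $m_2$. Hence $M_1$ and $M_2$ are independent given $E$. The same argument applies to $(U,K_2)$.

*Step 2: Fano's inequality.* Let $(M_1',M_2')$ have any distribution on the message pairs. Let $U'$ and $Y'^n$ be the resulting variables, and let $Q_{u,t}$ be the input distribution at time $t$ given $U'=u$. Because the maximal error vanishes, $H(M_1',M_2'|Y'^n)=o(n)$ uniformly over this choice. Apply the three standard MAC converse bounds conditionally on $U'$, and retain the slack
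$$\Theta'=\sum_tH(Y_t'|U')-H(Y'^n|U')\ge0$$
in the sum-rate bound. We obtain
$$\begin{aligned}&w_0H(M_1',M_2'|U')+w_1H(M_1'|M_2',U')+w_2H(M_2'|M_1',U')+w_0\Theta'\\&\qquad\le\sum_t\mathbb E\,F(Q_{U',t})+o(n).\end{aligned}\tag{13}$$

For the uniform messages, write $P_{u,t}$ and $\Theta$ in place of $Q_{u,t}$ and $\Theta'$. By (12), the three entropy terms in (13) then total $n(C^\alpha-\delta)+o(n)$. Let $\bar P_{u,t}$ be the product of the marginals of $P_{u,t}$. By (12) and Pinsker's inequality, $\max_t\mathbb E|P_{U,t}-\bar P_{U,t}|\to0$. Since $F$ is uniformly continuous,
$$w_0\Theta+\sum_t\mathbb E\big[C^\alpha-F(\bar P_{U,t})\big]\le n\delta+o(n).\tag{14}$$
Every term on the left is nonnegative, so $\delta\ge0$. This holds for every $\alpha\in(0,1)$. As $\mathscr C_{\rm avg}$ is compact, convex, and closed under lowering rates, it contains $\mathbf R$. For the sum rate, this conclusion is already in [4].

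*Step 3: Simulating a channel from $X_2$.* Assume now that $W$ is $\alpha$-regular. Constants $c$ may depend on $W$ and $\alpha$.

By linear independence, for each $b\in\mathcal X_2$ there is a function $f_b$ with $\sum_yW(y|x_1,x_2)f_b(y)=\mathbf 1\{x_2=b\}$. Choose $\lambda\in(0,1)$ such that $\lambda|f_b(y)|\le1$ for all $b$ and $y$. From $Y=y$, generate $Z=(b,\sigma)\in\mathcal X_2\times\{-1,1\}$ with probability $(1+\sigma\lambda f_b(y))/(2|\mathcal X_2|)$. The resulting channel is
$$T(b,\sigma|x_2)=\frac{1+\sigma\lambda\mathbf 1\{x_2=b\}}{2|\mathcal X_2|}.$$
It does not depend on $x_1$, and it has positive entries and linearly independent rows. Apply this operation independently to each $Y_t$.

Let $T'(\cdot|x_1)=\prod_{b\in\mathcal X_2}W_{x_1b}$ be the channel that produces one independent output for each value of $x_2$. It also has positive entries and linearly independent rows.

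We apply Lemma 4 conditionally on each value $(u,k_1)$ of $E$, with $A^n=X_1^n$, $B^n=X_2^n$, and $j_t=j_{\bar P_{u,t}}$. These functions are uniformly bounded because $W$ has positive entries. The quantities $N$, $D$, and $G$ are now functions of $E$, and we bound their means.

*Step 4: Bounding $D$ and $N$.* We have
$$\begin{aligned}\mathbb E\,D+\sum_tI(Z_t;K_1|U)&=\Big[\sum_tH(Z_t|U)-H(Z^n|U)\Big]+I(Z^n;K_1|U)\\&\le\Theta+I(M_1;M_2|U)\\&\le cn\delta+o(n).\end{aligned}\tag{15}$$
The first inequality is data processing, since the bracket is the conditional divergence between the distribution of $Z^n$ and the product of its marginals. The second follows from (12) and (14).

The map $P\mapsto j_P$ is continuous. By regularity and compactness, there is an $\eta>0$ such that
$$\operatorname{Var}_q\big(j_P(a,\cdot)-j_P(a',\cdot)\big)\ge\eta\qquad\text{for all }a\ne a'$$
whenever $P$ is a product distribution with $F(P)>C^\alpha-\eta$ and $|q-P_2|<\eta$. We use this $\eta$ in Lemma 4. Pinsker's inequality and the linear independence of the rows of $T$ give
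$$\mathbb E\big|P_{X_{2t}|E}-P_{X_{2t}|U}\big|^2\le c\,I(Z_t;K_1|U).$$
Markov's inequality, (14), and (15) now yield $\mathbb E\,N\le cn\delta+o(n)$.

*Step 5: Bounding $G$.* For each value of $E$, take a coupling $(\hat X_1^n,X_2^n)$ that attains $G$. Given $E$ and these codewords, draw $M_1'$ and $M_2'$ independently, each from the original distribution of that message given $E$ and its own codeword.

The new pair lies in the same product set, so it produces the same $E$ and $U$. Each message keeps its distribution given $E$, and $I(M_1';M_2'|E)=I(\hat X_1^n;X_2^n|E)$. Each of the three entropies in (13) therefore falls by exactly this amount. Since $w_0+w_1+w_2\le1$, inequalities (13) and (1) give
$$n(C^\alpha-\delta)-I(\hat X_1^n;X_2^n|E)\le\sum_t\mathbb E\,j_{\bar P_{U,t}}(\hat X_{1t},X_{2t})+o(n).$$
For the original messages, the equality in (1) gives
$$\sum_t\mathbb E\,j_{\bar P_{U,t}}(X_{1t},X_{2t})=\sum_t\mathbb E\,F(\bar P_{U,t})+o(n)\le nC^\alpha+o(n).$$
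Together these show that $\mathbb E\,G\le n\delta+o(n)$.

*Step 6: Conclusion.* Lemma 4 and Jensen's inequality give $I(X_1^n;O^n|E)\le cn\,\omega(\delta)+o(n)$. The output $Y^n$ can be generated from $O^n$ and $X_2^n$, and the messages are independent given $E$. Hence
$$\begin{aligned}n(R_1-C_{\rm in}^1)-o(n)&\le H(M_1|E)=H(M_1|E,M_2)\\&\le I(X_1^n;Y^n|E,M_2)+o(n)\\&\le I(X_1^n;O^n|E)+o(n).\end{aligned}$$
This proves (2) for $i=1$. The case $i=2$ is symmetric.

To prove (3), choose $\mathbf R$ with $\delta=L$. The pair with coordinates $\min\{R_i,C_{\rm in}^i\}$ lies in $\mathscr C_{\rm avg}$, so (2) gives $L_0\le L+c\,\omega(L)\le(c+1)\,\omega(L)$.

Finally, let $\mathbf R\in\mathscr C_{\rm avg}$ satisfy $R_i\le C_{\rm in}^i$ for both $i$. If both rates are positive, Lemma 3 applies with $k_i$ equal to the whole message. If one is zero, an expurgated point-to-point code suffices. Thus $L\le L_0$. ∎

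### D. Theorem 5 (Regularity is typical)

Let $P\in\mathcal P_\alpha$ have support $\mathcal A\times\mathcal B$. By (1), the gradient of $F$ at $P$, along distributions with this support, is $j_P$. Optimality therefore implies that
$$\sum_bP_2(b)j_P(a,b)\text{ is constant on }\mathcal A,\qquad\sum_aP_1(a)j_P(a,b)\text{ is constant on }\mathcal B.\tag{16}$$

*Part (a).* By symmetry assume $\alpha\ge1/2$, so that $w_2=0$. The channels with positive entries and linearly independent rows form an open set $\mathcal W$ of full measure.

Suppose $W\in\mathcal W$ is not $\alpha$-regular and time division is not $\alpha$-optimal. Then some product distribution $P$ with $|\mathcal A|,|\mathcal B|\ge2$ satisfies (16) and
$$j_P(a_1,b_1)-j_P(a_2,b_1)-j_P(a_1,b_2)+j_P(a_2,b_2)=0\tag{17}$$
for some $a_1\ne a_2$ in $\mathcal X_1$ and $b_1\ne b_2$ in $\mathcal X_2$. There are finitely many choices of supports and symbols, so fix one.

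The distribution $P$ has $d=|\mathcal A|+|\mathcal B|-2$ parameters. Equations (16) and (17) impose $d+1$ linear conditions on the matrix $j_P$. These conditions are independent. To see this, split each $\mathbb R^{\mathcal X_i}$ into the span of $P_i$ and the vectors with zero sum. The two families in (16) and the condition (17) then lie in three different summands of the tensor product.

Define vectors in $\mathbb R^{\mathcal Y}$ by
$$\ell_{ab}=\alpha\log W_{ab}-w_0\log P_Y-w_1\log P_{Y|b},$$
so that $j_P(a,b)=\langle W_{ab},\ell_{ab}\rangle$. Call $(W,P)$ *degenerate* if one of the following holds for some $b\in\mathcal X_2$.

- (i) The vector $\ell_{ab}$ is constant for some $a\notin\mathcal A$.
- (ii) The vectors $\ell_{ab},\ell_{a'b},\mathbf 1$ are linearly dependent for some $a\ne a'$ in $\mathcal A$.

At a nondegenerate pair, a perturbation of $W$ can change any one entry of $j_P$ while leaving the others fixed to first order. For $a\notin\mathcal A$, perturb $W_{ab}$ alone. For $a\in\mathcal A$, pick $a'\in\mathcal A\setminus\{a\}$ and a vector $v$ with
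$$\langle v,\mathbf 1\rangle=\langle v,\ell_{a'b}\rangle=0,\qquad\langle v,\ell_{ab}\rangle=1.$$
Move $W_{ab}$ in the direction $v/P_1(a)$ and $W_{a'b}$ in the direction $-v/P_1(a')$. This fixes $P_Y$ and every $P_{Y|x_2}$, and only $j_P(a,b)$ has a nonzero derivative.

By the implicit function theorem, the nondegenerate solutions of (16) and (17) form a manifold of dimension $\dim\mathcal W+d-(d+1)$. Its projection to $\mathcal W$ has measure zero.

It remains to treat degenerate solutions. In case (i), the row $W_{ab}$ is a smooth function of $P$ and the other rows. Since $d<|\mathcal Y|-1$, these channels have measure zero.

In case (ii), the difference $\ell_{ab}-\ell_{a'b}$ is not constant, because $W_{ab}\ne W_{a'b}$. So for some real $s$,
$$w_0\log P_Y=\alpha\big(s\log W_{ab}+(1-s)\log W_{a'b}\big)-w_1\log P_{Y|b}+\text{constant}.\tag{18}$$
This determines $P_Y$ from $P$, $s$, and the rows with second input $b$. Pick $b'\in\mathcal B\setminus\{b\}$. Solving $P_Y=\sum P(x_1,x_2)W_{x_1x_2}$ for $W_{ab'}$ expresses this row as a smooth function of $P$, $s$, and the other rows. These channels have measure zero if $d+1<|\mathcal Y|-1$. Since $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$, this inequality can fail only when both inputs are binary.

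For binary inputs, (16) and (17) force $j_P$ to be constant. Substituting (18) into $j_P(a,b)=j_P(a',b)$ gives
$$(1-s)D(W_{ab}\|W_{a'b})=sD(W_{a'b}\|W_{ab}).$$
So $s$ is a smooth function of these two rows. Only $d=2<|\mathcal Y|-1$ parameters remain, and the set again has measure zero.

*Part (b).* Every $P\in\mathcal P_{1/2}$ has full support. If regularity fails, then (16) and (17) make some such $j_P$ constant. By (1), no joint input distribution then has mutual information above $C_{\rm sum}$, contrary to the assumption. ∎

### E. Proposition 6 (Dueck's contraction MAC)

Take independent inputs with $\Pr\{S=1\}=\frac12+u$ and $\Pr\{X_2=1\}=\frac12+v$. Then
$$H(Y)\le h(\tfrac12+u)+h(\tfrac12+v)+\tfrac12-2uv\le\tfrac52-\tfrac2{\ln2}(u^2+v^2)-2uv.$$
Thus $C_{\rm sum}=5/2$, and the uniform distribution $P$ is the only maximizer. For $\alpha=1/2$,
$$j_P=1+\tfrac12\mathbf 1\{S\ne X_2\}.$$

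*Achievability.* Let $k_1,k_2\in\{0,1\}^n$, and let $\mathsf G$ be a uniformly random binary matrix with $n$ rows and $\lfloor(\frac12-\epsilon)n\rfloor$ columns. Send $S^n=k_1$, $S'^n=\mathsf G\ell_1$, and $X_2^n=k_2$. The decoder sees $k_1$ and $k_2$. It recovers every $\ell_1$ if the rows of $\mathsf G$ at which $k_1$ and $k_2$ differ have full column rank. For uniform $(k_1,k_2)$, this happens with probability tending to one. Fix a matrix with the same property, apply Lemma 3, and let $\epsilon\to0$.

*Converse.* Use Steps 1 and 2 of Subsection IV-C with $\delta=0$. By (14), $\Theta=o(n)$, and $P_{U,t}\to P$ in probability for uniformly chosen $t$.

Apply Lemma 4 conditionally on $E$, with $A^n=S^n$, $B^n=X_2^n$, $j_t=j_P$, and $\eta=1/8$. Take $T$ and $T'$ to be binary symmetric channels with crossover probability $1/4$. The receiver sees $X_2$, so it can simulate $T$, and (15) gives $\mathbb E\,D=o(n)$. The variance that defines $N$ equals $1/4$ for uniform $B_t$, so (15) also gives $\mathbb E\,N=o(n)$. Since $\sum_t\mathbb E\,j_P(S_t,X_{2t})=nC^{1/2}+o(n)$, Step 5 applies with $S^n$ in place of $X_1^n$ and gives $\mathbb E\,G=o(n)$.

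Hence $I(S^n;O^n|E)=o(n)$. Mrs. Gerber's lemma [17] states that if $H(S^n|E)=nh(p)$ with $p\le1/2$, then $H(O^n|E)\ge nh(\frac14+\frac p2)$. It follows that $H(S^n|E)=o(n)$.

On the other hand, $S_t$ is a function of $Y_t$, so data processing gives
$$H(S^n|U)\ge\sum_tH(S_t|U)-\Theta=n-o(n).$$
Thus $nC_{\rm in}^1\ge I(S^n;K_1|U)\ge n-o(n)$. Exchanging $S$ and $X_2$, and conditioning on $(U,K_2)$, gives $C_{\rm in}^2\ge1$. ∎

### F. Proposition 7 (Binary-output channels)

Let all alphabets be $\{-1,1\}$. Let $W_0$ output $X_1$ with probability $2/3$ and $X_2$ otherwise. For independent inputs with means $u$ and $v$,
$$I(X_1,X_2;Y)\le1-\frac{(2u+v)^2}{18\ln2}-\frac{1-uv}2\,h(1/3),$$
with equality at $u=v=0$. Since $(2u+v)^2\ge8uv$ and $8/(9\ln2)>h(1/3)$, uniform inputs are the only maximizer. For $W$ near $W_0$, every maximizer is therefore close to uniform, and time division is not optimal. Fix such a $W$ and a maximizer $P$.

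Use the channel twice. Encoder 2 repeats a symbol $X_2\sim P_2$. Encoder 1 sends an exchangeable pair $\mathbf X=(X_1,X_1')$ with marginals $P_1$ and covariance $s$. The covariance of the outputs $\mathbf Y=(Y,Y')$ is affine in $s$. At $W_0$ it equals $(4s+1)/9$. So for $W$ near $W_0$, it vanishes at some $s$ near $-1/4$, where $\mathbf X$ has full support. Uncorrelated binary variables are independent, and hence $I(\mathbf X,X_2;\mathbf Y)=2C_{\rm sum}$.

Let $\Omega=X_1+X_1'$, and put
$$r_1=I(\Omega;\mathbf Y|X_2),\qquad\rho=I(\mathbf X;\mathbf Y|\Omega,X_2),\qquad r_2=I(X_2;\mathbf Y).$$
These numbers sum to $2C_{\rm sum}$, and all three are positive near $W_0$.

Draw i.i.d. codewords $\mathbf x(k_1)$ and $x_2(k_2)$ for the two-use channel, and draw a uniformly random binary matrix $\mathsf G$. To send $(k_1,\ell_1)$, encoder 1 transmits $\mathbf x(k_1)$ with its $t$th pair swapped whenever $(\mathsf G\ell_1)_t=1$. Give $k_1,\ell_1,k_2$ rates slightly below $r_1,\rho,r_2$, respectively.

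A competing codeword of encoder 1 with a different $k_1$ is independent of the transmitted one. A competitor with the same $k_1$ and a different $\ell_1$ is a conditionally independent copy given the sequence of values of $\Omega$. By the packing lemma [15, Ch. 3], the average error vanishes provided that
$$\begin{gathered}r_1+\rho\le I(\mathbf X;\mathbf Y|X_2),\qquad r_2\le I(X_2;\mathbf Y|\mathbf X),\qquad r_1+\rho+r_2\le I(\mathbf X,X_2;\mathbf Y),\\\rho\le I(\mathbf X;\mathbf Y|\Omega,X_2),\qquad\rho+r_2\le I(\mathbf X,X_2;\mathbf Y|\Omega).\end{gathered}$$
All five inequalities follow from the chain rule and the independence of $\mathbf X$ and $X_2$.

Fix such a code and use maximum-likelihood decoding with ties counted as errors. Its average error is at most twice the optimum. Swapping according to any vector $\mathsf G\ell$ preserves the channel, fixes the codewords of encoder 2, and translates $\ell_1$. The error probability therefore does not depend on $\ell_1$.

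By Lemma 3, the sum-capacity is attained with $\mathbf C_{\rm in}=(r_1/2,r_2/2)$. The total input rate is $C_{\rm sum}-\rho/2$. ∎

## V. Conclusion

A facilitator can provide maximal-error reliability with negligible output rate, but its input cost is typically as high as it could be. For almost every MAC with $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$ on which time division is not optimal, attaining the sum-capacity in this way requires input links that carry both messages. Theorem 1 also determines the loss from smaller links up to a logarithmic factor and a constant.

We do not know whether the logarithm is needed. The threshold for general channels with smaller output alphabets also remains open, and Proposition 7 shows that it can take a different form.
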